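\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Sharp Error Bounds for Multivariable Extremum Seeking\\ with Nonsmooth and Discontinuous Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Williams showed that extremum seeking (ES) with rationally independent frequencies and matched demodulation is practically stable for a locally Lipschitz objective whose smoothed gradient flow is globally asymptotically stable. That theorem does not quantify the residual error. We strengthen it without changing the algorithm. Practical stability holds for every locally bounded objective that is continuous almost everywhere, and it can fail without this continuity. For an objective of regularity $\alpha\in(0,1]$ and frequencies of Diophantine exponent $\sigma>\alpha$, the residual at a nondegenerate minimizer is $O(\eps^{\alpha/(\sigma+1-\alpha)})$, where $\eps$ is the ratio of gain to frequency. This exponent is optimal. For $\alpha<1$ it is smaller than the exponent $\alpha/\sigma$ of the corresponding time averages, because the estimate can lock onto a near-resonance. For Lipschitz objectives and badly approximable frequencies, the worst-case residual has exact order $\eps\sqrt{\log(1/\eps)}$ in dimension two and $\eps^{1/(n-1)}$ in dimension $n\geq3$.
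\end{abstract}

\section{Introduction}
Consider the extremum seeking (ES) law
\begin{equation}
 \dot{\hat x}=-kJ\bigl(\hat x+S(t)\bigr)M(t),\qquad \hat x\in\R^n,
 \label{eq:ES}
\end{equation}
with the perturbation and demodulation signals of Williams \cite{williams},
\begin{equation}
 S_i(t)=a\sin(\omega\hat\omega_it),\qquad
 M_i(t)=\frac{2^n}{a}\sin(\omega\hat\omega_it)\prod_{j\neq i}\cos^2(\omega\hat\omega_jt).
 \label{eq:sinusoid}
\end{equation}
For rationally independent $\hat\omega_i$, averaging turns \eqref{eq:ES} into the gradient flow of a smoothed objective $J_a$. Suppose that $J$ is locally Lipschitz and that this flow has a globally asymptotically stable equilibrium $x_a$. The main result \cite[Theorem~4]{williams} provides $\beta\in\mathcal{KL}$ such that
\begin{equation}
 \|\hat x(t)-x_a\|\leq\beta\bigl(\|\hat x(t_0)-x_a\|,k(t-t_0)\bigr)+\nu,\qquad t\geq t_0,
 \label{eq:PGUAS}
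\end{equation}
whenever $\|\hat x(t_0)-x_a\|\leq\Delta$ and $\eps=k/\omega$ lies below an unspecified threshold $\eps^*(\Delta,\nu)$.

This leaves two questions. How much regularity of $J$ is needed? What accuracy $\nu$ does a given ratio $\eps$ deliver? We answer both. In particular, the accuracy $O(\eps)$ familiar from smooth averaging does not hold uniformly over Lipschitz objectives in any dimension $n\geq2$.

\subsection{Literature}
The classical stability theory of ES treats smooth objectives and periodic perturbations \cite{krstic,tan}. Nonsmooth objectives and spatial smoothing are studied in \cite{suttner1,suttner2,williams}. Errors of order $\eps$ are known for periodic systems with continuous, piecewise analytic fields \cite{abdelfattah}. Lauand and Meyn \cite{lauand} obtain this order for quasi-periodic probing when Poisson's equation has a differentiable solution, which need not exist for a Lipschitz objective. Periodic dither is known to smooth discontinuous feedback nonlinearities \cite{iannelli,teel}, and the qualitative part of our theorem is in that tradition.

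Much is known about time averages of a \emph{fixed} function along a linear flow on the torus. Tu, Zhang, and Zhu \cite{tu} prove the sharp rate $T^{-\alpha/\sigma}$ for $\alpha$-H\"older functions with $\alpha<\sigma$. They also find the exponent $1/(\sigma+1)$ for invariant measures of perturbed flows. Related Wasserstein estimates for sequences, including a square-root logarithm in the critical dimension, appear in \cite{brown,graham}. We claim no novelty for such rates. Our subject is the closed loop, where the estimate moves the function being averaged.

Several tools are borrowed. The use of Mahler's duality to replace one quasi-periodic average by $n$ periodic ones is due to Bounemoura and Fischler \cite{bounemoura}. Lower bounds from functions that vanish on the sampled set go back to Bakhvalov; see \cite{novak}. We also use Lipschitz truncation \cite{acerbi} and the restarting argument of \cite{moreau}. Our trapping construction is motivated by oscillator locking \cite{adler}.

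\subsection{Contributions}
\begin{enumerate}
\item We prove \eqref{eq:PGUAS} for locally bounded, almost everywhere continuous objectives and for all matched designs of \cite{williams}. The continuity hypothesis cannot be dropped.
\item We replace $\nu$ by an explicit function of $\eps$, without strengthening the stability assumption. At a nondegenerate minimizer, the transient is exponential and the residual is $O(\eps^{\alpha/(\sigma+1-\alpha)})$, with a logarithmic correction when $\sigma=\alpha=1$.
\item We prove matching lower bounds for \eqref{eq:sinusoid}. They give the exact worst-case order for Lipschitz objectives in every dimension $n\geq2$, and the optimal exponent for H\"older objectives at every Diophantine frequency vector.
\end{enumerate}

\textbf{Notation: }
The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. We write $B(x,h)$ for an open Euclidean ball and $\osc_hf(x):=\diam f(B(x,h))$. The mean of $f$ over $\T^n=(\R/2\pi\Z)^n$ is $\langle f\rangle$. Trigonometric functions act on vectors componentwise. Positive constants $c,C$ may change between occurrences and never depend on $\eps$. The relation $A\asymp B$ means $cB\leq A\leq CB$.

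\section{A Motivating Discussion}
The following heuristic explains the exponent and is not used in the proofs. Suppose that the estimate is at distance $r$ from a nondegenerate minimizer. Over a window of length $T$ in the fast time $\tau=\omega t$, the perturbation resolves $J$ to the spatial scale $T^{-1/\sigma}$, while the estimate drifts by about $\eps rT$. The best window makes both scales equal to $(\eps r)^{1/(\sigma+1)}$. For an $\alpha$-H\"older objective, the gradient error is then $(\eps r)^{\alpha/(\sigma+1)}$. Descent continues until this error is comparable to $r$, that is, until
\[
 r\approx\eps^{\alpha/(\sigma+1-\alpha)}.
\]

The instantaneous speed of the estimate is of order $\eps$, however, and not $\eps r$. Freezing the state with that speed bound gives only the exponent $\alpha/(\sigma+1)$, even with the optimal rates of \cite{tu}. We will control the fast oscillation on all shorter windows as well, and adapt the window to the current gradient.

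\section{Preliminaries}
\subsection{Diophantine Frequencies}
For $n\geq2$, the vector $\hat\omega$ is \emph{Diophantine of exponent} $\sigma$ if
\begin{equation}
 |\ell^\top\hat\omega|\geq c\|\ell\|^{-\sigma}\qquad\text{for all }\ell\in\Z^n\setminus\{0\}.
 \label{eq:dioph}
\end{equation}
By Dirichlet's theorem, for every $X\geq1$ some nonzero integer vector satisfies $\|\ell\|\leq X$ and $|\ell^\top\hat\omega|\leq CX^{1-n}$. Hence $\sigma\geq n-1$. Vectors with $\sigma=n-1$ are called \emph{badly approximable}. One example is $\hat\omega_i=2^{(i-1)/n}$, since $\ell^\top\hat\omega$ is then a nonzero algebraic integer of degree at most $n$ whose conjugates are $O(\|\ell\|)$. By Schmidt's theorem \cite{schmidt}, rationally independent real algebraic numbers satisfy \eqref{eq:dioph} for every $\sigma>n-1$. This covers the square roots of primes proposed in \cite{williams}.

\subsection{Finite-Time Kronecker--Weyl Estimates}
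For a bounded Borel function $f:\T^n\to\R$, a bounded interval $I$, and a phase $\varphi$, put
\[
 D_If:=\int_I\bigl(f(\varphi+\hat\omega\tau)-\langle f\rangle\bigr)\dd\tau .
\]
The estimates below are uniform in $\varphi$. Let $h_j:=2^{-j}$, $c_n:=2\pi n\cdot n!$, and
\[
 T(h):=\frac{c_n}{\min\{|\ell^\top\hat\omega|:\ell\in\Z^n,\ 0<\|\ell\|\leq c_n/h\}},\qquad 0<h\leq1.
\]
Rational independence makes $T(h)$ finite, and \eqref{eq:dioph} gives $T(h)\leq Ch^{-\sigma}$.

\begin{lemma}\label{lem:KW}
Let $o_{-1}:=\sup f-\inf f$ and $o_j:=\langle\osc_{h_j}f\rangle$ for $j\geq0$. If $q\geq0$ and $T(h_q)<\infty$, then
\[
 |D_If|\leq|I|\,o_q+2\sum_{j=0}^qT(h_j)\,o_{j-1}.
\]
\end{lemma}
\begin{proof}
We use Mahler's transference theorem \cite[Ch.~VIII]{cassels} in this form: a compact symmetric convex body $\mathcal C\subset\R^n$ with $\max_{v\in\mathcal C}\ell^\top v\geq n!$ for all $\ell\in\Z^n\setminus\{0\}$ contains $n$ linearly independent integer vectors. By the definition of $T(h)$, it applies to
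\[
 \mathcal C=\{(t\hat\omega+y)/(2\pi n):|t|\leq T(h),\ \|y\|\leq h\}.
\]
Write the resulting vectors as $v_i=(t_i\hat\omega+y_i)/(2\pi n)$. For independent uniform variables $U_i$ on $[0,1)$, set
\[
 \Sigma=\frac1n\sum_iU_it_i,\qquad \Theta=2\pi\sum_iU_iv_i .
\]
Then $|\Sigma|\leq T(h)$ and $\|\hat\omega\Sigma-\Theta\|<h$. Every nonzero $\ell\in\Z^n$ has $\ell^\top v_i\in\Z\setminus\{0\}$ for some $i$, so $\mathbb Ee^{\ii\ell^\top\Theta}=0$. Thus $\Theta$ is uniform on $\T^n$, and
\[
 |\mathbb Ef(\theta+\hat\omega\Sigma)-\langle f\rangle|\leq\langle\osc_hf\rangle\qquad\text{for every }\theta.
\]
Take independent variables $\Sigma_j$ of this kind for $h=h_j$, and define
\[
 f_j(\tau)=\mathbb Ef\bigl(\varphi+\hat\omega(\tau+\Sigma_0+\dots+\Sigma_j)\bigr)-\langle f\rangle ,
\]
with no shift when $j=-1$. Conditioning gives $|f_j|\leq o_j$. Shifting $I$ by $\Sigma_j$ changes it by a set of length at most $2T(h_j)$, so $|\int_I(f_j-f_{j-1})|\leq2T(h_j)o_{j-1}$. Summing over $j$ proves the claim.
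\end{proof}

\begin{lemma}\label{lem:planar}
If $n=2$, \eqref{eq:dioph} holds with $\sigma=1$, and $f$ is Lipschitz, then $|D_If|\leq C\|\nabla f\|_{L^2}\sqrt{\log(2+|I|)}$.
\end{lemma}
\begin{proof}
Fej\'er approximation and the Cauchy--Schwarz inequality give
\[
 |D_If|^2\leq C\|\nabla f\|_{L^2}^2\sum_{\ell\neq0}\|\ell\|^{-2}\min\{|I|,|\ell^\top\hat\omega|^{-1}\}^2 .
\]
For $N\leq\|\ell\|<2N$, the numbers $\ell^\top\hat\omega$ are separated from each other and from zero by $c/N$. This block therefore contributes at most $CN^{-2}\sum_{i\geq1}\min\{|I|,N/i\}^2\leq C\min\{1,|I|/N\}$. Sum over $N=1,2,4,\dots$.
\end{proof}

\section{Extremum Seeking Design for Discontinuous Objectives}
We allow all matched designs of \cite{williams}. Let $\Phi:\T^n\to[-1,1]^n$ and $m:[-1,1]^n\to\R^n$ be Lipschitz. Suppose that $\Phi(\theta)$ has a density $\rho$ when $\theta$ is uniform, and that
\[
 m\rho=-\nabla\kappa ,
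\]
where $\kappa\in W^{1,1}(\R^n)$ is nonnegative, has integral one, and vanishes outside $[-1,1]^n$. For $a,k,\omega>0$, the signals in \eqref{eq:ES} are $S(t)=a\Phi(\omega\hat\omega t)$ and $M(t)=a^{-1}m(\Phi(\omega\hat\omega t))$. The design \eqref{eq:sinusoid} corresponds to
\begin{equation}
 \Phi(\theta)=\sin\theta,\qquad m_i(u)=2^nu_i\prod_{j\neq i}(1-u_j^2),\qquad \kappa(u)=\prod_{j=1}^n\frac2\pi\sqrt{1-u_j^2}.
 \label{eq:kernel}
\end{equation}
The design, the amplitude $a$, and the vector $\hat\omega$ are fixed throughout.

\begin{assumption}[Objective]\label{as:J}
The function $J:\R^n\to\R$ is Borel, locally bounded, and continuous at almost every point.
\end{assumption}
\begin{assumption}[Frequencies]\label{as:freq}
The numbers $\hat\omega_1,\dots,\hat\omega_n>0$ are rationally independent.
\end{assumption}

A \emph{solution} of \eqref{eq:ES} is a maximal Krasovskii solution. That is, the measurement $J(y)$ may take any value between $\lim_{h\to0}\inf_{B(y,h)}J$ and $\lim_{h\to0}\sup_{B(y,h)}J$. The resulting inclusion is upper semicontinuous with compact convex values, so solutions exist and continue as long as they are bounded \cite[\S7]{filippov}. They are classical when $J$ is continuous. They need not be unique, and our upper bounds hold for all of them.

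For a compact set $K$, we measure the regularity of $J$ by
\[
 \Omega_K(h):=h+\sup_{x\in K}\int\osc_hJ(x+au)\,\|\nabla\kappa(u)\|\dd u .
\]
Assumption~\ref{as:J} implies that $\Omega_K(h)\to0$ as $h\to0$. Indeed, for $h\leq1$ and any $\Lambda>0$, the integral is at most
\[
 \Lambda a^{-n}\int_{K+[-a,a]^n}\osc_hJ+C\int(\|\nabla\kappa\|-\Lambda)_+ .
\]
Let $h\to0$, using dominated convergence, and then let $\Lambda\to\infty$. The next assumption is needed only for the rates.

\begin{assumption}[Orders]\label{as:orders}
We have $n\geq2$, and \eqref{eq:dioph} holds. For some $\alpha\in(0,1]$ and every compact $K$, $\Omega_K(h)=O(h^\alpha)$ as $h\to0$.
\end{assumption}

Locally $\alpha$-H\"older objectives satisfy the condition on $\Omega_K$, and jumps are also allowed. Suppose that $J$ is locally Lipschitz away from finitely many Lipschitz hypersurfaces, with gradient bounded on bounded sets. Then, locally, $\osc_hJ=O(h)$ outside a set of volume $O(h)$. This gives $\alpha=1$ when $\nabla\kappa$ is bounded, as it is for the triangle-wave designs of \cite{williams}. For \eqref{eq:kernel} it gives $\alpha=1/2$, because $\int_A\|\nabla\kappa\|\leq C|A|^{1/2}$ for every measurable $A$.

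Under Assumption~\ref{as:orders}, define
\begin{equation}
 p:=\frac{\alpha}{\sigma+1}\leq\frac12,\qquad
 \delta=\delta(\eps):=\begin{cases}
 \eps^{\alpha/(\sigma+1-\alpha)},&\sigma>\alpha,\\
 \eps\sqrt{\log(1/\eps)},&\sigma=\alpha=1,\ J\text{ locally Lipschitz},\\
 \eps\log(1/\eps),&\sigma=\alpha=1,\ \text{other }J.
 \end{cases}
 \label{eq:delta}
\end{equation}
The last two cases occur only for $n=2$.

\section{Averaging Analysis}
Assumptions~\ref{as:J} and~\ref{as:freq} are in force in this section. We identify the average, compare a solution with its chord over one window, and then choose the windows.

\subsection{The Average Field}
In the slow time $s=kt$, with a prime denoting $\mathrm d/\mathrm ds$, the function $x(s):=\hat x(s/k)$ is a Krasovskii solution of
\[
 x'=F(x,\hat\omega s/\eps),\qquad F(x,\theta):=-a^{-1}J\bigl(x+a\Phi(\theta)\bigr)m\bigl(\Phi(\theta)\bigr).
\]
The smoothed objective $J_a(x):=\int J(x+au)\kappa(u)\dd u$ is the convolution of a locally bounded function with a compactly supported $W^{1,1}$ function. It is therefore $C^1$, and the identity of \cite{williams} persists:
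\begin{equation}
 \nabla J_a(x)=-a^{-1}\int J(x+au)\nabla\kappa(u)\dd u=-\langle F(x,\cdot)\rangle .
 \label{eq:mean}
\end{equation}

\subsection{One Averaging Window}
Fix a compact set $K$. For $x^1\in K$ and $h\leq1$, the Lipschitz continuity of $\Phi$ and $m$ gives
\begin{equation}
 \diam F\bigl(B(x^1,h)\times B(\theta,h)\bigr)\leq a^{-1}\osc_{Ch}J\bigl(x^1+a\Phi(\theta)\bigr)\|m(\Phi(\theta))\|+Ch .
 \label{eq:diam}
\end{equation}
Put $E(h):=C_K\Omega_K(C_Kh)$. We take $C_K$ so large that the right side of \eqref{eq:diam} has mean at most $E(h)/2$, and that $2\|F\|\leq E(2)$ within distance one of $K$. For $h=h_q$, put
\[
 W(h):=2\sum_{j=0}^qT(h_j)E(2h_j).
\]

\begin{lemma}\label{lem:step}
Let $h=h_q$, $E\geq E(h)$, $W\geq W(h)$, and $d:=\eps W/E$. Suppose that $x^1:=x(s_1)\in K$ and
\begin{equation}
 d\bigl(\|\nabla J_a(x^1)\|+2E\bigr)<h .
 \label{eq:step}
\end{equation}
Then $x$ exists on $[s_1,s_1+d]$. On this interval, the affine function $z$ with the same endpoint values satisfies
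\[
 \|x-z\|\leq4\eps W,\qquad \|z'+\nabla J_a(z)\|\leq2E,\qquad \|\nabla J_a(z)-\nabla J_a(x^1)\|\leq E .
\]
If $n=2$, \eqref{eq:dioph} holds with $\sigma=1$, $J$ is locally Lipschitz, $\eps\leq1/2$, and $d\leq1$, then $W\geq W(h)$ may be replaced by $W\geq C\sqrt{\log(1/\eps)}$.
\end{lemma}
\begin{proof}
For a unit vector $v$, let $f(\theta):=\sup_{y\in B(x^1,h)}v^\top F(y,\theta)$. This function is Borel, since the supremum and infimum of $J$ over an open ball are semicontinuous functions of its center. While $x\in B(x^1,h)$, we have $v^\top x'\leq f(\hat\omega s/\eps)$ almost everywhere.

By \eqref{eq:diam}, the numbers in Lemma~\ref{lem:KW} satisfy $o_j\leq E(h_j)/2$ for $0\leq j\leq q$, and $o_{-1}\leq E(2)$. By \eqref{eq:mean} and \eqref{eq:diam}, $\langle f\rangle\leq-v^\top\nabla J_a(y)+E/2$ for every $y\in B(x^1,h)$. Apply Lemma~\ref{lem:KW} and maximize over $v$. If $x$ stays in the ball on $[s_1,s)$, we obtain
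\begin{equation}
 \|x(s)-x^1+(s-s_1)\nabla J_a(y)\|\leq(s-s_1)E+\eps W,\qquad y\in B(x^1,h).
 \label{eq:window}
\end{equation}
In the planar Lipschitz case, $f$ is Lipschitz uniformly in $v$, $x^1$, and $h$. Lemma~\ref{lem:planar} then gives \eqref{eq:window} with the alternative $W$ for $s-s_1\leq1$.

By \eqref{eq:step} and \eqref{eq:window} with $y=x^1$, the solution cannot reach the boundary of the ball by time $s_1+d$. Both $x(s)$ and $z(s)$ are then within $2\eps W$ of $x^1-(s-s_1)\nabla J_a(x^1)$, which gives the first bound. The second is \eqref{eq:window} at $s=s_1+d$, divided by $d$, with $y$ on the chord. The third follows from \eqref{eq:mean} and \eqref{eq:diam}.
\end{proof}

\subsection{Windows Adapted to the Gradient}
\begin{proposition}\label{prop:shadow}
Let Assumption~\ref{as:orders} hold, let $K$ be compact, and let $\eps$ be sufficiently small. For every solution with $x(s_0)\in K$, there is a continuous piecewise affine $z$ with $z(s_0)=x(s_0)$ such that, as long as $z$ remains in $K$, both functions exist and
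\begin{equation}
 \|x-z\|\leq C\delta,\qquad
 \|z'+\nabla J_a(z)\|\leq C\delta^{1-p}\bigl(\|\nabla J_a(z)\|+\delta\bigr)^p .
 \label{eq:shadow}
\end{equation}
The constant and the threshold for $\eps$ do not depend on the solution or on $s_0$.
\end{proposition}
\begin{proof}
Set $h_*:=\delta^{1/\alpha}$ and $\tilde\eps:=h_*^{\sigma+1-\alpha}$. Thus $\tilde\eps=\eps$ if $\sigma>\alpha$, and $\tilde\eps=\delta$ otherwise. For small $\eps$,
\[
 \eps\leq h_*\leq\delta,\qquad \tilde\eps\delta=h_*^{\sigma+1},\qquad \tilde\eps^{\,p}=\delta^{1-p}.
\]
We have $W(h_q)\leq C\sum_{j=0}^q2^{j(\sigma-\alpha)}$. In all three cases of \eqref{eq:delta}, there is therefore a constant $C_0$ such that, for dyadic $h\in[h_*,1]$, Lemma~\ref{lem:step} can be used with
\[
 E=C_0h^\alpha,\qquad \eps W=C_0\tilde\eps h^{\alpha-\sigma},\qquad d=\tilde\eps h^{-\sigma}\in[\tilde\eps,1].
\]

Fix $A\geq1$ with $A^{-1}+2C_0A^{p-1}<1$. At a point $x^1\in K$, put $\lambda:=\|\nabla J_a(x^1)\|+\delta$ and choose the dyadic $h$ with
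\[
 A\tilde\eps\lambda\leq h^{\sigma+1}<2^{\sigma+1}A\tilde\eps\lambda .
\]
Then $h\geq A^{1/(\sigma+1)}h_*$, and $h\leq1$ for small $\eps$. The left side of \eqref{eq:step}, divided by $h$, is at most
\[
 \tilde\eps\lambda h^{-\sigma-1}+2C_0(h_*/h)^{\sigma+1-\alpha}\leq A^{-1}+2C_0A^{p-1}<1 .
\]
So Lemma~\ref{lem:step} applies, with $\eps W\leq C_0h_*\leq C_0\delta$ and $E\leq C\delta^{1-p}\lambda^p$. Young's inequality gives $E\leq\lambda/2+C\delta$. The third bound of the lemma then yields $\lambda\leq C(\|\nabla J_a(z)\|+\delta)$ along the chord. This proves \eqref{eq:shadow} on one window. Repeat from its endpoint. The windows do not accumulate, since $d\geq\tilde\eps$.
\end{proof}

\section{Main Result}
The stability hypothesis is that of \cite{williams}.

\begin{assumption}[Stable Average Dynamics]\label{as:GUAS}
There are $x_a\in\R^n$ and $\beta\in\mathcal{KL}$ such that every solution of $z'=-\nabla J_a(z)$ satisfies $\|z(s)-x_a\|\leq\beta(\|z(0)-x_a\|,s)$ for all $s\geq0$.
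\end{assumption}

It follows that $x_a$ is the only critical point and the strict global minimizer of $J_a$. Let $U$ be the closed unit ball about $x_a$. To convert a gradient error $\eta$ into a distance, define
\[
 J^\eta:=\max\{J_a(y):y\in U,\ \|\nabla J_a(y)\|\leq\eta\},\qquad
 \gamma(\eta):=\max\{\|y-x_a\|:y\in U,\ J_a(y)\leq J^\eta\}.
\]
By compactness, $J^\eta\to J_a(x_a)$ and $\gamma(\eta)\to0$ as $\eta\to0$. We call $x_a$ \emph{nondegenerate} if there are $\mu,L,R>0$ such that
\begin{equation}
 (y-x_a)^\top\nabla J_a(y)\geq\mu\|y-x_a\|^2,\qquad \|\nabla J_a(y)\|\leq L\|y-x_a\|\qquad\text{for }\|y-x_a\|\leq R .
 \label{eq:nondeg}
\end{equation}
A positive definite Hessian of $J_a$ at $x_a$ is sufficient.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions~\ref{as:J}, \ref{as:freq}, and~\ref{as:GUAS} hold. The following statements apply to every $t_0\in\R$ and every solution of \eqref{eq:ES}, with $x_0:=\hat x(t_0)$ and $\eps=k/\omega$.
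\begin{enumerate}
\item For all $\Delta,\nu>0$ there is $\eps^*(\Delta,\nu)>0$ such that, if $\eps<\eps^*$ and $\|x_0-x_a\|\leq\Delta$, the solution exists for all $t\geq t_0$ and satisfies \eqref{eq:PGUAS}.
\item Suppose also that Assumption~\ref{as:orders} holds. There are $C>0$ and $\beta_1\in\mathcal{KL}$ with the following property. For every $\Delta>0$ there is $\eps^*(\Delta)>0$ such that $\eps<\eps^*$ and $\|x_0-x_a\|\leq\Delta$ imply
\begin{equation}
 \|\hat x(t)-x_a\|\leq\beta_1\bigl(\|x_0-x_a\|,k(t-t_0)\bigr)+\gamma\bigl(C\delta(\eps)\bigr)+C\delta(\eps),\qquad t\geq t_0 .
 \label{eq:rate}
\end{equation}
\item If \eqref{eq:nondeg} holds as well, then \eqref{eq:rate} holds without the term $\gamma$ and with $\beta_1(r,s)=\Gamma(r)e^{-\mu s}$, where $\Gamma\in\mathcal K$. Moreover, for small $\eps$ and $\|x_0-x_a\|\leq R/4$,
\begin{equation}
 \|\hat x(t)-x_a\|\leq2e^{-\mu k(t-t_0)}\|x_0-x_a\|+C\delta(\eps),\qquad t\geq t_0 .
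 \label{eq:exp}
\end{equation}
In \eqref{eq:exp}, the constant and the threshold for $\eps$ depend on $J$ only through $\mu,L,R$ and local bounds for $|J|$, for $\Omega_K(h)/h^\alpha$, and, in the second case of \eqref{eq:delta}, for the Lipschitz constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate $x_a$ to the origin and measure $s$ from the initial time. All preceding estimates are uniform in the initial phase.

\emph{Step 1: Practical stability.} We may assume $\nu\leq1$. Choose $0<\nu'\leq\min\{\Delta,\nu/4\}$ with $\beta(\nu',0)\leq\nu/4$, and then $s_*>0$ with $\beta(\Delta,s_*)\leq\nu'/2$. There is $\eta>0$ such that every absolutely continuous $z$ with $\|z(0)\|\leq\Delta$ and $\|z'+\nabla J_a(z)\|\leq\eta$ satisfies
\[
 \|z(s)\|<\beta(\|z(0)\|,s)+\nu'/2
\]
for all $s\leq s_*$ in its domain. Otherwise, take counterexamples with $\eta\to0$, each stopped at its first time of equality. They are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution of the gradient flow that violates Assumption~\ref{as:GUAS}.

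Restarting at $s_*,2s_*,\dots$ gives $\|z(js_*)\|\leq\nu'$ for $j\geq1$. Hence $\|z(s)\|\leq\beta(\|z(0)\|,s)+\nu/2$ on the whole domain of $z$. Let $K$ be the closed ball of radius $\beta(\Delta,0)+1$, and fix a dyadic $h$ with $2E(h)\leq\eta$. For small $\eps$, \eqref{eq:step} holds throughout $K$ with $E=E(h)$ and $W=W(h)$, and $4\eps W\leq\nu/2$. Join the successive chords from Lemma~\ref{lem:step}. The bound just proved keeps them in $K$, so the construction continues forever. Since $\|x-z\|\leq\nu/2$, statement~1 follows.

\emph{Step 2: A local rate.} Put $V:=J_a-J_a(0)$, and choose $r_0\in(0,1)$ with $\max_{\|y\|\leq r_0}V<\min_{\partial U}V$. Let $\|x_0\|\leq r_0$ and apply Proposition~\ref{prop:shadow} with $K=U$. For a large constant $C_1$, the error in \eqref{eq:shadow} is at most $\|\nabla J_a(z)\|/2$ whenever $\|\nabla J_a(z)\|>C_1\delta$. By compactness, some locally Lipschitz $\chi\in\mathcal K$ satisfies $\chi(V)\leq\|\nabla J_a\|^2/2$ on $U$. Therefore
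\[
 V(z)'\leq-\chi(V(z))\qquad\text{whenever }J_a(z)>J^{C_1\delta}.
\]
So $V(z)$ is bounded by the larger of $J^{C_1\delta}-J_a(0)$ and the solution of $v'=-\chi(v)$, $v(0)=V(x_0)$. For small $\eps$, it follows that $z$ never reaches $\partial U$. Since $V$ is positive definite, there is $\beta_0\in\mathcal{KL}$ with
\begin{equation}
 \|x(s)\|\leq\beta_0(\|x_0\|,s)+\gamma(C_1\delta)+C\delta .
 \label{eq:local}
\end{equation}

\emph{Step 3: The nondegenerate case.} Take $r_0=R/4$ instead, and let $K$ be the closed ball of radius $R$. By \eqref{eq:shadow} and \eqref{eq:nondeg}, the function $\zeta:=\|z\|+\delta$ satisfies $\zeta'\leq-\mu\zeta+C\delta^{1-p}\zeta^p$ almost everywhere while $z\in K$. This is a linear inequality for $\zeta^{1-p}$, and it gives
\[
 \zeta(s)^{1-p}\leq\bigl(e^{-\mu s}\zeta(0)\bigr)^{1-p}+C\delta^{1-p}.
\]
As $1/(1-p)\leq2$, we obtain $\zeta(s)\leq2e^{-\mu s}\zeta(0)+C\delta$. For small $\eps$ this keeps $z$ in the interior of $K$, which proves \eqref{eq:exp}. Only the listed bounds on $J$ enter this step and Proposition~\ref{prop:shadow}. In this case we set $\beta_0(r,s):=2re^{-\mu s}$.

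\emph{Step 4: Large initial conditions.} Choose a continuous nondecreasing $s^*(r)\geq0$ with $\beta(r,s^*(r))\leq r_0/2$. Apply statement~1 with $\nu=r_0/2$. For small $\eps$, a solution with $r=\|x_0\|\in(r_0,\Delta]$ is bounded by $\beta(r,0)+r_0$ and satisfies $\|x(s^*(r))\|\leq r_0$. From that time on, \eqref{eq:local} or \eqref{eq:exp} applies. We may therefore take
\[
 \beta_1(r,s):=\beta_0(r,s)+\frac r{r_0}\Bigl[(\beta(r,0)+r_0)e^{\mu(s^*(r)-s)}+\beta_0\bigl(r_0,(s-s^*(r))_+\bigr)\Bigr],
\]
with $\mu:=1$ in statement~2. In statement~3, this function is at most $\Gamma(r)e^{-\mu s}$ for some $\Gamma\in\mathcal K$.
\end{proof}

\begin{remark}
Statement~1 contains Theorem~4 and the stability assertion of Theorem~5 in \cite{williams}. As there, the threshold depends on $\Delta$, and $x_a$ need not minimize $J$ itself.
\end{remark}

\begin{remark}
For $\sigma>\alpha$, the proof of \eqref{eq:exp} uses the frequencies only through \eqref{eq:dioph} for $\|\ell\|\leq c_n/h_*$. These inequalities survive, with half the constant, a perturbation of $\hat\omega$ by a small multiple of $h_*^{\sigma+1}=\eps\delta\geq\eps^2$. Thus \eqref{eq:exp} remains valid when the frequencies are rounded to $2\log_2(1/\eps)+O(1)$ binary digits. This quantifies the finite-precision discussion in \cite[Remark~2]{williams}.
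\end{remark}

\section{Sharpness of the Hypotheses and Rates}\label{sec:sharp}
Throughout this section, $n\geq2$, the design is \eqref{eq:sinusoid}, and Assumption~\ref{as:freq} holds.

\subsection{Test Objectives}
A \emph{test objective} is a function
\[
 J(y)=\tfrac12\|y\|^2-b^\top y+g(y),\qquad \|b\|+\sup|g|\leq\eta_0 ,
\]
where $g$ is Borel and vanishes outside $[-3a/4,3a/4]^n$. We fix $\eta_0=\eta_0(n,a)>0$ so small that every test objective has a point $x_a$ with $\|x_a\|\leq a/16$ and
\begin{equation}
 \|\nabla J_a(x)-(x-x_a)\|\leq\tfrac12\|x-x_a\|\qquad\text{for all }x\in\R^n .
 \label{eq:test}
\end{equation}
To see that this is possible, write $\nabla J_a(x)=x+\Psi(x)$, where $\Psi(x)=-b-a^{-n-1}\int g(y)\nabla\kappa((y-x)/a)\dd y$. The kernel is smooth inside its cube. For small $\eta_0$, we thus have $\|\Psi\|\leq a/64$ everywhere and $\|D\Psi\|\leq1/2$ for $\|x\|\leq a/8$. The contraction principle gives $x_a=-\Psi(x_a)$. The derivative bound proves \eqref{eq:test} for $\|x\|\leq a/8$, and the uniform bound proves it elsewhere.

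Consequently, test objectives satisfy Assumption~\ref{as:GUAS} and \eqref{eq:nondeg}, with $\mu=1/2$, $L=3/2$, and any $R$. They also satisfy $\|x_a\|\asymp\|\nabla J_a(0)\|$. Let $Q:=[a/4,a/2]^n$, and write $g_a$ for the smoothing of $g$. Since $-\partial_1\kappa\geq c$ on $Q/a$,
\begin{equation}
 \partial_1g_a(0)\geq c\int g\qquad\text{if }g\geq0\text{ is supported in }Q .
 \label{eq:push}
\end{equation}

\begin{proposition}\label{prop:fail}
There is a test objective, smooth outside a compact set of arbitrarily small measure, for which the conclusion of statement~1 of Theorem~\ref{thm:main} fails.
\end{proposition}
\begin{proof}
Let $\hat x^j$ solve \eqref{eq:ES} for $\frac12\|y\|^2$, with $k=1$, $\omega=j$, and $\hat x^j(0)=0$. By Theorem~\ref{thm:main}, $\sup_{t\geq0}\|\hat x^j(t)\|\to0$. The curves $\hat x^j+S$ together cover a null set. Choose a compact $A\subset Q$ of small positive measure that avoids them, and put $J=\frac12\|y\|^2+\eta_0\mathbf 1_A$. The objective is unchanged near each point of these curves, so every $\hat x^j$ is still a classical solution. But $x_a\neq0$ by \eqref{eq:push}. For large $j$, the solution therefore stays at distance at least $\|x_a\|/2$ from $x_a$.
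\end{proof}

\subsection{The Exact Order for Lipschitz Objectives}
Let $\mathcal E(\eps)$ be the supremum of $\limsup_{t\to\infty}\|\hat x(t)-x_a\|$ over test objectives with $1$-Lipschitz $g$, where $\hat x(0)=0$. A solution with finite escape time is assigned the value $\infty$.

\begin{theorem}[Lipschitz Objectives]\label{thm:lip}
If $\hat\omega$ is badly approximable, then for all small $\eps$,
\[
 \mathcal E(\eps)\asymp\begin{cases}\eps\sqrt{\log(1/\eps)},&n=2,\\ \eps^{1/(n-1)},&n\geq3.\end{cases}
\]
For $n\geq3$, the lower bound holds for every rationally independent $\hat\omega$.
\end{theorem}

The proof is given in Appendix~\ref{app:lip}.

\subsection{Trapping by a Near-Resonance}
\begin{theorem}[H\"older Objectives]\label{thm:trap}
Let $0<\alpha\leq1$ and $\sigma>\alpha$, and suppose that
\begin{equation}
 \liminf_{\ell\in\Z^n,\ \|\ell\|\to\infty}\|\ell\|^\sigma|\ell^\top\hat\omega|<\infty .
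 \label{eq:resonant}
\end{equation}
\begin{enumerate}
\item There are $\eps_j\to0$ and smooth test objectives $J_j$, with perturbations $g$ bounded in $C^{0,\alpha}$, such that \eqref{eq:ES} with $J=J_j$ and $\eps=\eps_j$ has a solution satisfying
\begin{equation}
 \eps_j^{\alpha/(\sigma+1-\alpha)}\leq\|\hat x(t)-x_a\|\leq C\eps_j^{\alpha/(\sigma+1-\alpha)}\qquad\text{for all }t\geq0 .
 \label{eq:trapped}
\end{equation}
\item If $\alpha<1$ and $\hat\omega$ is Diophantine of some exponent, then \eqref{eq:trapped} holds along a sequence $\eps_j\to0$ for a single test objective with $g\in C^{0,\alpha}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:trap}. Let $\sigma_0$ be the infimum of the Diophantine exponents of $\hat\omega$. Then \eqref{eq:dioph} holds for $\sigma>\sigma_0$, and \eqref{eq:resonant} holds for $\sigma<\sigma_0$. If $\alpha<\sigma_0<\infty$, the supremum of the powers of $\eps$ for which \eqref{eq:exp} holds on the $\alpha$-H\"older class is therefore exactly
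\[
 \frac{\alpha}{\sigma_0+1-\alpha}.
\]
Condition \eqref{eq:resonant} always holds for $\sigma=n-1$. Hence, when $\alpha<n-1$, no rationally independent frequencies improve on the order $\eps^{\alpha/(n-\alpha)}$, and badly approximable frequencies attain it.

\section{Examples}
\subsection{An Exact Penalty Function}
The nonlinear programming example of \cite{williams} has $n=2$, $\hat\omega=(1,\sqrt2)$, and a nonsmooth $0.7$-strongly convex objective. Smoothing preserves strong convexity, and $\nabla J_a$ is locally Lipschitz by \eqref{eq:mean}. So \eqref{eq:nondeg} holds with $\mu=0.7$ on every ball. On any bounded set of initial conditions and for small $\eps$, Theorem~\ref{thm:main} gives
\[
 \|\hat x(t)-x_a\|\leq2e^{-0.7k(t-t_0)}\|x_0-x_a\|+C\eps\sqrt{\log(1/\eps)} .
\]

\subsection{A Fixed Charge for Violating a Constraint}
Let $J(y)=\frac12\|y\|^2+\lambda\mathbf 1_{\{y_1>0\}}$ with $0<\lambda<2a^2/3$. Use the triangle-wave design of \cite{williams} with $\kappa(u)=\prod_j\frac34(1-u_j^2)$. Then $\alpha=1$ and
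\[
 \partial_1J_a(x)=x_1+\frac{3\lambda}{4a}\Bigl(1-\frac{x_1^2}{a^2}\Bigr)_+,\qquad \partial_iJ_a(x)=x_i\quad(i\geq2).
\]
Thus \eqref{eq:nondeg} holds globally with $\mu=1-3\lambda/(2a^2)$. For $n\geq3$ and $\hat\omega_i=2^{(i-1)/n}$, the residual is $O(\eps^{1/(n-1)})$, the same bound as for a Lipschitz objective.

\section{Conclusion}
Matched multivariable ES is practically stable for almost everywhere continuous objectives, and its accuracy is governed by the regularity of the objective and the arithmetic of the frequencies. For the sinusoidal design, the rates obtained here are optimal on the Lipschitz and H\"older classes. We have not proved lower bounds for the other designs, or decided whether the full logarithm in the last case of \eqref{eq:delta} is necessary. Dynamic plants are also left open.

\appendices
\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
In both appendices we use the fast time $\tau=\omega t$ and shift the phases by $\pi/2$. Thus $\theta_i(\tau)=\hat\omega_i\tau-\pi/2$, $\Phi(\theta)=\cos\theta$, and $\mathrm dx/\mathrm d\tau=\eps F(x,\theta)$.

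\begin{proof}
The upper bounds follow from \eqref{eq:exp} with $R=a$, whose constants are uniform over the class.

\emph{Step 1: Reduction to a time average.} Let $g$ be supported in $[-3a/4,3a/4]^n$, with Lipschitz constant bounded independently of $\eps$. Put $f_g(\theta):=g(a\cos\theta)m_1(\cos\theta)$. We claim that, with $\varphi=0$,
\begin{equation}
 \mathcal E(\eps)\geq c\eps\bigl(|D_{[0,T]}f_g|-C\bigr),\qquad 0\leq T\leq1/\eps .
 \label{eq:reduction}
\end{equation}
For a small constant $\eta$, the function $J=\frac12\|y\|^2+\eta(g(y)-\nabla g_a(0)^\top y)$ is admissible and has $x_a=0$. Let $\nu:=\limsup\|x\|$. Since $\eps|D_{[0,T]}f_g|\leq C$, we may assume $\nu<1$. By Kronecker's theorem, there are $\tau_i\to\infty$ with $\theta(\tau_i)\to0$ in $\T^n$. Integrate the equation over $[\tau_i,\tau_i+T]$, and use the Lipschitz continuity of $F$ in $x$. In the limit,
\[
 \eps\Bigl|\int_0^TF_1(0,\hat\omega\tau)\dd\tau\Bigr|\leq2\nu+C\eps T\nu\leq C\nu .
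\]
The function $F_1(0,\cdot)$ has mean zero. It equals $-\eta f_g/a$ plus a trigonometric polynomial with bounded degree and coefficients, on which $D_{[0,T]}$ is $O(1)$. This proves \eqref{eq:reduction}.

\emph{Step 2: The case $n\geq3$.} The curve $\mathcal P=\{a\cos(\hat\omega\tau):0\leq\tau\leq1/\eps\}$ has length $O(1/\eps)$. Let $h=c_1\eps^{1/(n-1)}$. The $2h$-neighborhood of $\mathcal P\cup\partial Q$ has volume at most $C(c_1^{n-1}+h)$, which is less than $|Q|/2$ for a small constant $c_1$. Hence $g(y):=\operatorname{dist}(y,\mathcal P\cup(\R^n\setminus Q))$ satisfies $\int g\geq h|Q|$. By \eqref{eq:push}, $\langle f_g\rangle=a\,\partial_1g_a(0)\geq ch$. Since $g=0$ on $\mathcal P$, we have $|D_{[0,1/\eps]}f_g|\geq ch/\eps$. Now \eqref{eq:reduction} gives the lower bound.

\emph{Step 3: A lacunary sum for $n=2$.} Fix a large constant $X$. Dirichlet's theorem and \eqref{eq:dioph} give $\ell^j\in\Z^2$, $j\geq1$, such that $\lambda_j:=\hat\omega^\top\ell^j$ satisfies
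\[
 \|\ell^j\|\asymp X^j,\qquad |\lambda_j|\asymp X^{-j},
\]
with constants independent of $X$. Put $\tilde\ell^j=(\ell_1^j,-\ell_2^j)$. For large $X$, the numbers $|\ell_1^j|$, $|\ell_2^j|$, and $|\hat\omega^\top\tilde\ell^j|$ are all comparable to $X^j$, and $|\ell_1^{j+1}|\geq3|\ell_1^j|$.

Let $q$ be the largest integer with $X^q\leq\eps^{-1/2}$, so that $q\asymp\log(1/\eps)$. For small $\eps$ and $j\leq q$, the mean of $|\sin(\lambda_jT)|$ over $T\in[0,1/\eps]$ is at least $1/2$. Fix $T$ in this interval with $\sum_{j\leq q}|\sin(\lambda_jT)|\geq q/2$, and let $e_j$ be the sign of $\sin(\lambda_jT)/\lambda_j$. Fix a nonzero $\psi\geq0$ in $C_c^\infty((1/4,1/2)^2)$. Define a smooth function $g^0$, supported in $Q$, by
\[
 g^0(a\cos\theta):=\frac{\psi(\cos\theta)}{\sqrt q}\sum_{j=1}^qe_jX^{-j}\cos(\ell_1^j\theta_1)\cos(\ell_2^j\theta_2).
\]
A trigonometric sum whose successive frequencies have ratio at least three has $L^4$ norm at most a constant times its $L^2$ norm \cite[Ch.~V]{zygmund}. Applying this in $\theta_1$ gives $\sup|g^0|+\|\nabla g^0\|_{L^4}\leq C$.

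The function $\chi(\theta):=(\psi m_1)(\cos\theta)$ is smooth and has positive mean. Expand it in Fourier modes $\ell'$. The modes of $f_{g^0}$ are then $\pm\ell^j+\ell'$ and $\pm\tilde\ell^j+\ell'$. Zero modes do not contribute to $D_{[0,T]}$. Apart from the terms $\pm\ell^j$ with $\ell'=0$, every nonzero mode has frequency at least $c/(1+\|\ell'\|)$ in modulus. To check this, fix a small $c_2>0$. If $\|\ell'\|\geq c_2X^j$, the mode has norm $O(\|\ell'\|)$, and \eqref{eq:dioph} applies. If $\|\ell'\|<c_2X^j$, then $\hat\omega^\top\tilde\ell^j$ dominates $\hat\omega^\top\ell'$, which in turn dominates $\lambda_j$ when $\ell'\neq0$. The rapid decay of the Fourier coefficients of $\chi$ now gives
\begin{equation}
 D_{[0,T]}f_{g^0}=\frac{\langle\chi\rangle}{2\sqrt q}\sum_{j=1}^q\frac{|\sin(\lambda_jT)|}{X^j|\lambda_j|}+O(1)\geq c\sqrt{\log(1/\eps)} .
 \label{eq:lacunary}
\end{equation}

\emph{Step 4: Lipschitz truncation.} Let $\mathcal M$ be the Hardy--Littlewood maximal function of $\|\nabla g^0\|$. We have $|g^0(y)-g^0(y')|\leq C\|y-y'\|(\mathcal M(y)+\mathcal M(y'))$; see \cite{hajlasz}. For $\Lambda\geq1$, the function $g^0$ is thus $C\Lambda$-Lipschitz on $A:=\{\mathcal M\leq\Lambda\}$. The maximal inequality gives $|\R^2\setminus A|\leq C\Lambda^{-4}$.

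Extend $g^0|_A$ to $\R^2$ with the same Lipschitz constant, and clip the extension at $\pm\sup|g^0|$. Multiply by a fixed smooth cutoff that equals one on $Q$ and is supported in $[-3a/4,3a/4]^2$. The result $g$ is $C\Lambda$-Lipschitz and equals $g^0$ on $A$. Therefore
\[
 \|\nabla(g-g^0)\|_{L^2}\leq\|\nabla g^0\|_{L^4}|\R^2\setminus A|^{1/4}+C\Lambda|\R^2\setminus A|^{1/2}\leq C/\Lambda .
\]
By Poincar\'e's inequality and the boundedness of $\rho$ on $[-3/4,3/4]^2$, also $\|\nabla f_{g-g^0}\|_{L^2}\leq C/\Lambda$. Lemma~\ref{lem:planar} gives $|D_{[0,T]}f_{g-g^0}|\leq C\Lambda^{-1}\sqrt{\log(1/\eps)}$. For a large constant $\Lambda$, the lower bound \eqref{eq:lacunary} therefore holds for $g$ with half the constant. Apply \eqref{eq:reduction}.
\end{proof}

\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}
\begin{proof}
We construct an oscillatory perturbation that holds the estimate in a small moving box away from $x_a$.

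\emph{Step 1: Choice of the resonance.} By \eqref{eq:resonant}, there are sequences of integer vectors $\ell$ with $N:=\max_i|\ell_i|\to\infty$ and $\ell^\top\hat\omega=O(N^{-\sigma})$, in which each coordinate is either constant or divergent in modulus. Choose one whose set $\mathcal D$ of divergent coordinates has the fewest elements. After passing to a subsequence and relabeling, $|\ell_1|=N$. All limits below are along this sequence.

For a fixed integer $q\geq1$, a fixed $\ell'\in\Z^n$, and signs $e\in\{\pm1\}^n$ that are not constant on $\mathcal D$,
\begin{equation}
 N^\sigma\Bigl|\hat\omega^\top\ell'+q\sum_{i\in\mathcal D}e_i\ell_i\hat\omega_i\Bigr|\to\infty .
 \label{eq:nonres}
\end{equation}
Otherwise, the vector $\ell''$ with entries $\ell'_i+qe_i\ell_i\mathbf 1_{\mathcal D}(i)$ would have frequency $O(N^{-\sigma})$ along a subsequence. So would $q\ell+e_1\ell''$, which has norm comparable to $N$ and fewer divergent coordinates. This contradicts the choice of $\mathcal D$.

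Define
\[
 r:=N^{-\alpha},\qquad \eps:=N^{\alpha-\sigma-1},\qquad d_i:=\min\{r,1/|\ell_i|\},\qquad \Lambda:=\sup N^\sigma|\ell^\top\hat\omega| .
\]
Then $r=\eps^{\alpha/(\sigma+1-\alpha)}$, $1/N=d_1\leq d_i\leq r$, and $\eps/r\leq\eps N\to0$. Passing to a further subsequence, we have $\ell_id_i\to v_i$. The set $\mathcal V:=\{i:v_i\neq0\}$ satisfies $1\in\mathcal V\subset\mathcal D$, and eventually $d_i=r$ for $i\notin\mathcal V$.

Put $x^\circ:=(4r,0,\dots,0)$ and $\phi:=\ell^\top\theta$. Introduce coordinates $w$ and $\zeta$ by
\[
 x_i=x_i^\circ+d_iw_i,\qquad \zeta_1=w_1-\cos\phi,\qquad \zeta_i=w_i\quad(i\geq2).
\]
The \emph{box} is the set where $|\zeta_i|\leq1/2$ for all $i$. In the box, $5r/2\leq\|x\|\leq(6+\sqrt n)r$.

\emph{Step 2: Choice of the averaged force.} Define the target field $H(w,\phi)$ by
\[
 H_1=-4(\Lambda+7)\zeta_1,\qquad H_i=-\mathbf 1_{\mathcal V}(i)\,\zeta_i\quad(i\geq2).
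\]
For $u\in\mathcal U:=(-1/2,1/2)^n$, put
\[
 \xi_i(u):=-\frac{v_i}{a\sqrt{1-u_i^2}},\qquad
 \Pi_q(u):=2^{1-|\mathcal D|}\prod_{i\notin\mathcal D}\cos(q\ell_i\arccos u_i).
\]
Each $\Pi_q$ is a nonzero polynomial that does not depend on $N$. We claim that there are complex functions $\psi_1,\dots,\psi_{q_0}\in C_c^\infty(\mathcal U)$ such that
\[
 G(w,\phi):=\frac1a\sum_{q=1}^{q_0}\cos(q\phi)\operatorname{Re}\int\psi_q(u)\Pi_q(u)e^{\ii q\xi(u)^\top w}\nabla\kappa(u)\dd u
\]
satisfies $\|G-H\|\leq1/16$ in the box.

Both fields depend on $w$ only through its coordinates in $\mathcal V$. Let $\chi:=(|\zeta_1|-1/2)_+$, and denote means over $\phi$ by a bar. Then $\bar\chi(w)>0$ for every $w$, because the range of the cosine has length two. The field $H-\bar H\chi/\bar\chi$ equals $H$ in the box. It is continuous, even in $\phi$, and of mean zero in $\phi$. By Fej\'er's theorem, it is a uniform limit on $[-2,2]^{\mathcal V}\times\T$ of finite sums $\sum_{q\geq1}\cos(q\phi)Y_q(w)$ with continuous real $Y_q$.

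It remains to show that, for fixed $q$, the integrals in $G$ are dense in $C([-2,2]^{\mathcal V};\mathbb C^n)$ as $\psi_q$ varies. Suppose that complex measures $\lambda_1,\dots,\lambda_n$ annihilate all of them, and put $\hat\lambda_i(\xi):=\int e^{\ii\xi^\top w}\dd\lambda_i(w)$. Since $\Pi_q\neq0$ on a dense set,
\[
 \sum_i\partial_i\kappa(u)\,\hat\lambda_i(q\xi(u))=0\qquad\text{on }\mathcal U .
\]
The reflection $u_i\mapsto-u_i$ preserves $\xi$ and reverses only the $i$th component of $\nabla\kappa$. Hence $\hat\lambda_i(q\xi(u))=0$ whenever $u_i\neq0$. These points $q\xi(u)$ cover an open subset of $\R^{\mathcal V}$, and $\hat\lambda_i$ is entire, so $\lambda_i=0$. The Hahn--Banach theorem proves the claim.

\emph{Step 3: The perturbation.} Define
\[
 g_N(x^\circ+au):=r\operatorname{Re}\sum_{q=1}^{q_0}\psi_q(u)\exp\Bigl(\ii q\sum_{i\in\mathcal D}\ell_i\arccos u_i\Bigr)
\]
for $u\in\mathcal U$, and let $g_N=0$ elsewhere. For large $N$, this smooth function is supported in $[-3a/4,3a/4]^n$, and
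\begin{equation}
 |g_N|\leq CN^{-\alpha},\qquad \|\nabla g_N\|\leq CN^{1-\alpha},\qquad \|\nabla(g_N)_a(0)\|\leq Cr/N .
 \label{eq:gN}
\end{equation}
The last bound follows from \eqref{eq:mean} by one integration by parts in $u_1$, since the phase has $u_1$-derivative of order $N$. The first two show that $g_N$ is bounded in $C^{0,\alpha}$.

Write $F^P$ for the field $F$ formed from an objective $P$. Call a smooth $P$ a \emph{background} if $\nabla P_a(0)=0$, $\|\nabla^2P_a(0)-I\|\leq\eta_1$, and the equation $(\hat\omega^\top\nabla_\theta)Z=F^P+\nabla P_a$ has a $C^1$ solution $Z$ on $\R^n\times\T^n$. Here $\eta_1>0$ is a small constant depending only on $n$ and $a$. Steps~4 and~5 prove the following statement.

\smallskip\noindent
$(\ast)$ Let $P$ be a fixed background, and let $N$ be sufficiently large. If $J$ is continuous and $|J-P-g_N|\leq\eta_1r$ on $[-2a,2a]^n$, then every solution starting at $\zeta=0$ stays in the box forever.
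\smallskip

\emph{Step 4: Averaging in the box.} Use the time $\bar t=N^{-\sigma}\tau$, in which $|\mathrm d\phi/\mathrm d\bar t|\leq\Lambda$. Put $A_i:=1/(Nd_i)\in(0,1]$, so that $A_1=1$. Set $\tilde w_i:=w_i-\eps Z_i(x,\theta)/d_i=w_i+A_iO(\eps N)$. While the solution is in the box,
\begin{equation}
 \frac{\mathrm d\tilde w_i}{\mathrm d\bar t}=A_i\Bigl(-\frac{x_i}r+\frac{F_i^{g_N}(x,\theta)}r+O(\eta_1)+o(1)\Bigr).
 \label{eq:scaled}
\end{equation}
The constant in $O(\eta_1)$ depends only on $n$ and $a$. The term $o(1)$ collects the $O(\eps/r)$ error from differentiating $Z$ in $x$ and the $O(r)$ Taylor remainder of $\nabla P_a/r$. In particular, $\tilde w$ is Lipschitz in $\bar t$, uniformly in $N$.

Represent $\theta$ in $(-\pi,\pi]^n$ and put $u=\cos\theta$. Since $|\ell_i|d_i^2\leq r\to0$, Taylor expansion of the arccosine gives, uniformly in the box,
\[
 \frac{F^{g_N}(x,\theta)}r=-\frac{m(u)}a\operatorname{Re}\sum_q\psi_q(u)e^{\ii q\xi(u)^\top w}\exp\Bigl(\ii q\sum_{i\in\mathcal D}\ell_i|\theta_i|\Bigr)+o(1).
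\]
Split this sum according to the signs $e$ of $\theta$. Each piece is smooth on $\T^n$, because $\psi_q(\cos\theta)$ vanishes near $\theta_i\in\{0,\pi\}$. We may replace $w$ by $\tilde w$ at a cost of $o(1)$.

If $e$ is not constant on $\mathcal D$, expand the factor multiplying the last exponential in a Fourier series in $\theta$. This series converges uniformly and does not depend on $N$. Each term has a uniformly Lipschitz amplitude in $\bar t$ and, by \eqref{eq:nonres}, a frequency tending to infinity. Integration by parts shows that the piece has integral $o(1)$ over intervals of length at most one.

If $e$ equals $+1$ or $-1$ throughout $\mathcal D$, the last exponential is $\exp(\pm\ii q(\phi-\sum_{i\notin\mathcal D}\ell_i\theta_i))$. These pieces add up to a smooth function of $(\tilde w,\phi,\theta)$ that does not depend on $N$. Its nonzero Fourier modes in $\theta$ have frequencies $N^\sigma\hat\omega^\top\ell'$, so they too contribute $o(1)$. For uniform $\theta$, the signs $e_i$ are uniform and independent of each other and of $u$. Averaging over the signs replaces the exponentials by $\cos(q\phi)\Pi_q(u)$. Averaging over $u$, with $m\rho=-\nabla\kappa$, then gives exactly $G(\tilde w,\phi)$.

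Fix $\eta_1$ so that the term $O(\eta_1)$ in \eqref{eq:scaled} is at most $1/16$. On any interval $[\bar t_1,\bar t_2]$ of length $T$ spent in the box, we have shown that
\begin{equation}
 \Bigl|\frac{w_i(\bar t_2)-w_i(\bar t_1)}{A_i}-\int_{\bar t_1}^{\bar t_2}\Bigl(H_i-\frac{x_i}r\Bigr)\dd\bar t\Bigr|\leq\frac T8+o(1)(1+T),
 \label{eq:box}
\end{equation}
uniformly in the interval, in $J$, and in the solution.

\emph{Step 5: The solution cannot leave.} Suppose that $\bar t_2$ is the first time at which some $|\zeta_i|$ equals $1/2$. Let $\bar t_1$ be the last earlier time with $|\zeta_i|=1/4$. If $i\geq2$, then $H_i-x_i/r=-(\mathbf 1_{\mathcal V}(i)+d_i/r)\zeta_i$, and the coefficient in parentheses is at least one. If $i=1$, then $|H_1|\geq\Lambda+7$ on $[\bar t_1,\bar t_2]$, whereas $|x_1|/r\leq6$ and $|\mathrm d\cos\phi/\mathrm d\bar t|\leq\Lambda$. In both cases, \eqref{eq:box} yields
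\[
 \tfrac14\leq A_i\bigl(-T/8+o(1)(1+T)\bigr).
\]
This is impossible for large $N$, since $0<A_i\leq1$. Thus $(\ast)$ holds.

\emph{Step 6: Conclusion.} The function $P_0=\frac12\|y\|^2$ is a background, because $F^{P_0}$ is a trigonometric polynomial in $\theta$. For $J=P_0+g_N$, \eqref{eq:test} and \eqref{eq:gN} give $\|x_a\|=O(r/N)$. Hence $(\ast)$ proves statement~1.

Now let $\alpha<1$ and let $\hat\omega$ be Diophantine. Fourier series then provide a smooth $Z$ for every smooth $P$. Define inductively
\[
 P_j:=P_{j-1}+g_{N_j}-b_j^\top y,\qquad b_j:=\nabla(g_{N_j})_a(0),\qquad r_j:=N_j^{-\alpha},
\]
with $N_{j+1}\geq2N_j$. If $N_1$ is large, then $\sum_jr_j$ is small, and every $P_j$ is both a test objective and a background. By \eqref{eq:gN}, we can choose $N_j$ so large that $(\ast)$ applies to $P_{j-1}$ and that, on $[-2a,2a]^n$,
\[
 |b_j^\top y|\leq\eta_1r_j/2\quad(j\geq1),\qquad |P_j-P_{j-1}|\leq2^{-j}\eta_1r_{j-1}\quad(j\geq2).
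\]
The limit $J:=\lim P_j$ is a test objective with $x_a=0$. Its perturbation $\sum_jg_{N_j}$ is $\alpha$-H\"older, since $\sum_j\min\{N_j^{-\alpha},N_j^{1-\alpha}h\}\leq Ch^\alpha$ for $0<\alpha<1$. Finally, $|J-P_{j-1}-g_{N_j}|\leq\eta_1r_j$ on $[-2a,2a]^n$ for every $j$. So $(\ast)$ gives \eqref{eq:trapped} for this one objective, with $\eps_j=N_j^{\alpha-\sigma-1}$.
\end{proof}

\end{document}
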